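# The Exact Additive Overhead of Noisy Actuation in Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-arm identification when a learner commands a stateful agent through a discrete memoryless channel, and we determine the smallest number of extra rounds that preserves every noiseless high-probability guarantee. For every error level $\delta\in(0,1/2)$, this number equals a parameter of the confusability graph alone. It is finite exactly when the zero-error capacity is positive, and it equals $\lceil K/2\rceil+2$ for the typewriter channel with $K\ge6$ arms.

## I. Introduction

When a learner acts through a remote agent, rounds spent conveying commands add to the cost of learning. Karakas, Hanna, Yang and Fragouli [1] formulated this problem for best-arm identification (BAI) with $K$ arms over a discrete memoryless channel (DMC). Their main theorem concerns a stateful agent and a channel with zero-error capacity $C_0>0$. It shows that Packetized Successive Elimination (PSE) is $\delta$-correct and, with probability at least $1-\delta$, stops within

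$$N_{\rm SE}(\delta,\mu)+\sum_{r=1}^{R}n_r \tag{1}$$

rounds. Here $N_{\rm SE}$ is the noiseless cost of successive elimination, $R$ is the number of phases, and $n_r$ is the length of the $r$-th command packet. A packet that can name any active set has length at least $(K-1)/C_0$. The overhead in (1) thus grows without bound as the gaps or $\delta$ shrink, and it applies to one algorithm.

We ask for the least overhead that works for all algorithms. The answer is a parameter $\Gamma(G)$ of the confusability graph $G$. Our results are as follows.

- **Achievability.** Every noiseless algorithm can be reproduced over the channel with at most $\Gamma(G)$ extra rounds, almost surely (Theorem 1). Successive elimination needs at most $(K-3)^+/(\alpha(G)-1)$ extra rounds, where $\alpha(G)$ is the independence number. On the cycles $C_5$ and $C_6$, this lowers the overheads $6R$ and $4R$ of [1] to $2$ and $1$.
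- **Evaluation.** Up to an additive $3(K-\alpha(G))$, and hence within a factor of $4$, $\Gamma(G)$ equals $\sum_{n\ge1}(K-\alpha(G^{\boxtimes n}))^+$. For typewriter channels with $K\ge6$ we compute it exactly (Theorem 2).
- **Converse.** For every DMC and every $\delta\in(0,1/2)$, no smaller overhead preserves all noiseless guarantees (Theorem 3). This covers arbitrary schemes, including those that tolerate decoding errors or use rewards as feedback. If $C_0=0$, no finite overhead suffices.

**Related Work.** The closest work is [1], whose model we adopt. It gives no lower bound on the overhead. Erased commands are treated in [2] for regret and in [3] for BAI. In the noiseless setting, successive elimination [4] is improved on by Track-and-Stop [5] and by the algorithms that recently settled the gap-entropy conjecture [6], [7]. Theorem 1 applies to all of these.

We borrow the idea of feeding a simulated algorithm from per-arm reward queues from work on delayed feedback [8], [9]. There, the delay is external and any arm can be pulled at any time. Here, the code determines both the waiting time and the arms pulled while waiting. Our explicit code resembles move-to-front coding [10], and our converse uses Shamir's secret sharing [11]. Zero-error capacity [12] is also known to govern almost-surely bounded state estimation over a DMC [13]. In our problem it emerges even though a constant failure probability is allowed.

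**Paper Organization.** Section II fixes the model. Sections III, IV and V treat achievability, evaluation and the converse. The longer proofs are in the appendices.

## II. Model and Objectives

### A. Bandit instance and actuation channel

The arms are $\mathcal K=\{0,\dots,K-1\}$, with $K\ge2$. An instance $\nu$ gives each arm $a$ a $1$-subGaussian reward law with mean $\mu_a$. The best arm $a^\star$ is unique, and $\Delta_a=\mu_{a^\star}-\mu_a$. A *clean* algorithm pulls arms directly.

A *scheme* operates through a DMC $W$ with input and output alphabet $\mathcal K$. All its internal randomness is collected in a seed $\omega$, which both parties may use. Slot $t$ has three steps.

1. The learner sends $X_t$, a function of $\omega$ and the past rewards.
2. The agent receives $Y_t$ and pulls an arm $\tilde a_t$, a function of $\omega$ and $Y_1,\dots,Y_t$.
3. The learner observes the reward, and may stop and output an arm $\hat a$.

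The learner sees neither $Y_t$ nor $\tilde a_t$, and the agent sees no rewards. The number of slots used is $\tau$.

### B. Confusability graphs

Two inputs are *confusable* if they can produce a common output. In particular, each input is confusable with itself. Two strings of equal length are confusable if this holds in every coordinate. The graph $G$ joins distinct confusable inputs.

Let $M(n)=\alpha(G^{\boxtimes n})$ be the largest number of pairwise non-confusable strings of length $n$, and write $\alpha=M(1)$. Concatenation gives $M(n+1)\ge\alpha M(n)$. The zero-error capacity $C_0=\sup_n n^{-1}\log_2M(n)$ is positive exactly when $\alpha\ge2$.

The one-sided typewriter channel maps $x$ to $x$ or $x+1\pmod K$, each with positive probability. Its graph is the cycle $C_K$, with $\alpha=\lfloor K/2\rfloor$.

### C. Additive overhead

A *budget* $N$ assigns an integer $N(\nu)$ to each instance. An algorithm or scheme *meets* $N$ at level $\delta$ if

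$$\Pr\nolimits_\nu\big(\hat a=a^\star,\ \tau\le N(\nu)\big)\ge1-\delta\qquad\text{for every }\nu .$$

The proof of (1) in [1] gives a guarantee of this form.

The *optimal overhead* $\Gamma_\delta(W)$ is the least integer $\gamma\ge0$ with the following property: whenever a clean algorithm meets $N$ at level $\delta$, some scheme over $W$ meets $N+\gamma$ at level $\delta$. If there is no such integer, $\Gamma_\delta(W)=\infty$.

## III. Achievability via Service Codes

PSE discards the rewards obtained while a command is in transit. We store them for later use, so a pull is wasted only if its reward is still unused at the end.

### A. Service codes

A *request string* $v$ is a finite string of arms. A *service code* assigns a *block* to each $v$ and each further request $a$. The block is a finite list of (input, arm) pairs in which arm $a$ occurs exactly once, in the last position. Its earlier pulls are *fillers*.

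Concatenating the blocks along $v$ gives inputs $x_t(v)$ and arms $\tilde a_t(v)$. Whenever $v$ and $v'$ both occupy at least $t$ slots, we require

$$x_{1:t}(v)\text{ confusable with }x_{1:t}(v')\quad\Longrightarrow\quad \tilde a_t(v)=\tilde a_t(v'). \tag{Z}$$

The *surplus* $s_b(v)$ of arm $b$ is zero for the empty string and evolves by

$$s_a(va)=0,\qquad s_b(va)=s_b(v)+\#\{\text{pulls of $b$ in the new block}\}\quad(b\ne a). \tag{2}$$

The *cost* of the code is $\sup_v\sum_b s_b(v)$. We define $\Gamma(G)$ as the least cost of a service code, and set $\Gamma(G)=\infty$ if no code has finite cost.

**Theorem 1.** *Suppose $\Gamma(G)<\infty$. For every clean algorithm $\mathsf A$, with pull count $\tau_{\rm clean}$, there is a scheme over $W$ that can be coupled with $\mathsf A$ on every instance so that, almost surely, the outputs agree and*

$$\tau\le\tau_{\rm clean}+\Gamma(G).$$

*Proof.* Fix a code of cost $\Gamma(G)$. In slot $t$, the agent pulls $\tilde a_t(v)$ for any $v$ whose first $t$ inputs could have produced $Y_1,\dots,Y_t$. By (Z), the choice of $v$ does not matter, so the learner knows every pulled arm.

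The learner keeps a first-in first-out queue of rewards for each arm and runs $\mathsf A$ from these queues. When $\mathsf A$ asks for an arm $a$ whose queue is empty, the learner appends $a$ to the request string, transmits the new block and enqueues its rewards. It then resumes $\mathsf A$. When $\mathsf A$ stops, the learner returns its answer.

Draw an i.i.d. reward sequence for each arm in advance. Both here and in a clean run, the $i$-th time $\mathsf A$ asks for $a$, it receives the $i$-th reward of $a$. The two runs of $\mathsf A$ therefore coincide.

After a request for $a$, the single new reward of $a$ is consumed at once. By (2) and induction, each queue is then no longer than the surplus of its arm. Finally, $\tau-\tau_{\rm clean}$ is the total queue length at termination. ∎

### B. An explicit code

**Proposition 1.** *If $1\le k\le\alpha-1$, $\ell\ge1$ and $kM(\ell)\ge K-\alpha+k$, then $\Gamma(G)\le(K-\alpha+k)\ell$.*

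*Proof.* Split a maximum independent set into $\alpha-k$ *short words* and $k$ escape symbols. Form $K-\alpha+k$ *long words*, each an escape symbol followed by a word of a zero-error code of length $\ell$. Both parties maintain a bijection between the arms and these $K$ words. Let $h$ denote the current owner of one fixed short word.

To request $a$, the learner sends its word. If the word is short, the agent pulls $a$. If it is long, the agent pulls $h$ in the first $\ell$ slots and $a$ in the last, and then $a$ and $h$ exchange words.

The outputs determine each pull without error, so (Z) holds. By induction, owners of short words have surplus $0$ and owners of long words have surplus at most $\ell$. ∎

Thus $\Gamma(G)<\infty$ whenever $C_0>0$. Applying Theorem 1 to the algorithm of [6, Thm. 1.2], whose clean expected cost is bounded by the first term below, also improves the statistical term of (1).

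**Corollary 1.** *Let $C_0>0$ and $\delta<0.1$. On instances with means in $[0,1]$, a single scheme errs with probability at most $\delta$ and satisfies*

$$\mathbb E\tau\le C\Big(H\big(\log\tfrac1\delta+\mathrm{Ent}\big)+\Delta_{\min}^{-2}\log\log\tfrac{e^e}{\Delta_{\min}}\Big)+\Gamma(G).$$

*Here $C$ is an absolute constant, $H=\sum_{a\ne a^\star}\Delta_a^{-2}$, and $\mathrm{Ent}$ is the entropy of the fractions of $H$ contributed by the dyadic gap ranges.*

### C. Successive elimination

Elimination algorithms request arms in a predictable order, which allows a smaller overhead.

**Proposition 2.** *Let $\alpha\ge2$. Phased successive elimination can be reproduced over $W$ with*

$$\tau\le\tau_{\rm clean}+\Big\lfloor\frac{(K-3)^+}{\alpha-1}\Big\rfloor .$$

*Proof.* Arrange each phase as repeated sweeps through the active set in increasing order. This changes no estimate. The wanted arm is now always the next active arm in cyclic order.

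The agent holds a cyclic list, initially $\mathcal K$, and a cursor, initially at $K-1$. Each slot conveys a number $i\in\{0,\dots,\alpha-1\}$ without error. The agent deletes the $i$ entries after the cursor, advances to the next entry and pulls it. If $j$ entries lie strictly between the cursor and the wanted arm, the learner sends $\min\{j,\alpha-1\}$. Only eliminated arms are deleted.

A pull is wasted only if $j>\alpha-1$, and then $\alpha-1$ entries are deleted. After any wasted pull, the list still contains the eliminated arm just pulled and at least two active arms. At most $K-3$ entries have therefore been deleted by then. ∎

*Example ($C_5$, $C_6$).* The overhead is at most $2$ on $C_5$ and at most $1$ on $C_6$, for any number of phases. The same bounds hold on all longer odd and even cycles, respectively.

## IV. Evaluating the Overhead

Define

$$\Lambda(G)=\sum_{n\ge1}\big(K-M(n)\big)^+ .$$

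**Theorem 2.**

*(i) For every $G$,*

$$\Lambda(G)\le\Gamma(G)\le\Lambda(G)+3(K-\alpha)\le4\Lambda(G).$$

*In particular, $\Gamma(G)<\infty$ if and only if $C_0>0$.*

*(ii) If $K>\alpha$, then $\Gamma(G)\ge K-\alpha+1$. Equality holds if also $K<2\alpha$.*

*(iii) If $K\ge2\alpha$, then $\Gamma(G)\ge K-\alpha+2$. Equality holds if also $\alpha\ge3$ and $K\le3\alpha-2$.*

*Proof sketch.* Start from a string of maximal total surplus and request one arm repeatedly. Of the $K$ possible continuations, at most $M(n)$ pull their own arm in the $n$-th slot. Maximality forces the fillers of each continuation to be paid for by the surplus of its arm, which gives $\Gamma\ge\Lambda$. The upper bounds come from Proposition 1. Appendix A contains the full proof.

**Corollary 2.** *For $K\ge6$, $\Gamma(C_K)=\lceil K/2\rceil+2$. If $G$ is a disjoint union of $q\ge2$ cliques, then $\Gamma(G)=K\log_qK+O(K)$.*

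*Proof.* Apply (iii) with $\alpha=\lfloor K/2\rfloor$, and (i) with $M(n)=q^n$. ∎

*Example ($C_5$, $C_6$).* We have $\Gamma(C_6)=5$. For the pentagon, $M(2)=5$ [12], so (iii) and Proposition 1 give $5\le\Gamma(C_5)\le8$. We do not determine this value exactly.

## V. Converse for Arbitrary Schemes

A scheme that meets a budget need not simulate a clean algorithm or use a zero-error code. Nevertheless, service codes are optimal.

**Theorem 3.** *For every DMC $W$ with confusability graph $G$ and every $\delta\in(0,1/2)$,*

$$\Gamma_\delta(W)=\Gamma(G).$$

*Proof sketch.* Theorem 1 gives $\Gamma_\delta(W)\le\Gamma(G)$. For the reverse inequality, we hide an itinerary of pulls in the low-order digits of the rewards. Secret sharing makes each instruction readable only after the preceding one has been carried out. A clean algorithm stops early when it completes an itinerary. Otherwise it runs a nearly optimal test that uses almost all of the allowed error probability.

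A scheme matching this algorithm has almost no error probability left for stopping early without a completed itinerary. This remains true under every channel output consistent with its inputs, because the learner cannot rule any of them out. After fixing the randomness, we read a service code off the scheme. Appendix B contains the full proof.

**Remark 1.** The optimal overhead depends on neither $\delta$ nor the values of the nonzero transition probabilities. For example, it is $0$ for the identity channel and infinite for a symmetric channel with any crossover probability in $(0,1)$.

**Remark 2.** The converse is a worst-case statement over high-probability budgets for subGaussian instances. Particular algorithms can cost less, as Proposition 2 shows. We claim no matching lower bound for expected stopping times or for a parametric reward family.

## Appendix A: Proof of Theorem 2

For a code of finite cost $\gamma$, call $v$ *full* if $\sum_bs_b(v)=\gamma$. Full strings exist because surpluses are integers.

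### A. Part (i)

Take a code of finite cost $\gamma$, a full string $v$ and an integer $L$. For each arm $a$, continue $v$ by $L$ requests for $a$. This takes at least $L$ slots. Let $w_a$ be the number of slots of this continuation in which an arm other than $a$ is pulled. The final total surplus is $\gamma-s_a(v)+w_a$, so $w_a\le s_a(v)$.

Fix $n\le L$. By (Z), the continuations that pull their own arm in their $n$-th slot have pairwise non-confusable strings of first $n$ inputs. There are at most $M(n)$ of them. Hence

$$\gamma\ge\sum_aw_a\ge\sum_{n=1}^L(K-M(n))^+ .$$

Letting $L\to\infty$ gives $\Gamma\ge\Lambda$.

If $\alpha=1$, then $M(n)=1$ for all $n$, so $\Lambda=\Gamma=\infty$. If $\alpha=K$, both are $0$. Otherwise, let $D=K-\alpha+1$ and let $\ell\ge1$ be least with $M(\ell)\ge D$. Proposition 1 with $k=1$ gives $\Gamma\le D\ell$.

If $\ell=1$, then $D\ell\le\Lambda+1\le\Lambda+3(K-\alpha)$. If $\ell\ge2$, then $M(n+1)\ge2M(n)$ gives $\sum_{n<\ell}M(n)\le2(D-1)$. Since $K\ge D+1$,

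$$\Lambda\ge(\ell-1)K-2(D-1)\ge D\ell-3(D-1).$$

This proves the middle inequality. The last one follows from $\Lambda\ge K-\alpha$.

### B. Part (ii)

The upper bound is Proposition 1 with $k=\ell=1$. For the lower bound, take a code of cost $\gamma\le K-\alpha+1$ and a full string $v$. The block for a request $a$ has at most $s_a(v)$ fillers.

Call an arm *fast* if its surplus is zero, and *slow* otherwise. A fast request takes one slot and changes no surplus. By (Z), the inputs of the fast arms are distinct and form an independent set $I(v)$.

Suppose there are $\alpha$ fast arms. Then every input is confusable with a member of $I(v)$, and the same holds after any further fast requests. The inputs of a slow arm's block are therefore confusable with those of some sequence of fast requests. This violates (Z) in the last slot of the block.

There are thus at least $K-\alpha+1$ slow arms, and $\gamma=K-\alpha+1$. This proves (ii). It also shows that, at every full string of such a code, exactly $\alpha-1$ arms are fast and every slow arm has surplus $1$.

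### C. Part (iii)

The upper bound is Proposition 1 with $k=2$ and $\ell=1$. For the lower bound, keep the code above and assume $K\ge2\alpha$. There are then more than $\alpha$ slow arms.

A slow arm's block has length $1$ or $2$. A block of length $2$ leads to another full string. Its filler must be fast, since a surplus of $2$ cannot occur there.

Let $Q(v)$ be the set of inputs confusable with no member of $I(v)$. Since $|I(v)|=\alpha-1$, any two members of $Q(v)$ are confusable. Call a slow arm *free* if its first input lies in $Q(v)$, and *hidden* otherwise.

If $a$ is hidden, its first input is confusable with that of some fast arm $f$. By (Z), its block pulls $f$ and then $a$, and its second input lies in $Q(vf)$. Two distinct hidden arms have non-confusable first inputs. Otherwise they would share $f$, their second inputs would also be confusable, and (Z) would fail. So at most $\alpha$ arms are hidden, and free arms exist.

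By (Z), the blocks of all free arms begin by pulling the same arm. If that arm were slow, it would be the only free arm. Its input would be non-confusable with the first inputs of the hidden arms, leaving at most $\alpha$ slow arms. Hence, at every full string, free arms exist and their blocks begin with a fast filler.

Now let $a$ be hidden with filler $f$. Its two inputs are confusable with the first two inputs obtained by requesting $f$ and then a free arm at $vf$. The second pull there is of a fast arm, contradicting (Z).

All slow arms are therefore free, and their blocks have length $2$. Their first inputs are pairwise confusable, so by (Z) their second inputs form an independent set of size greater than $\alpha$. This is impossible. ∎

## Appendix B: Proof of Theorem 3

Fix $\delta\in(0,1/2)$ and an integer $\gamma$ with $0\le\gamma<\Gamma(G)$. We construct a budget $N$ that a clean algorithm meets, such that no scheme meets $N+\gamma$.

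### A. Step 1: Reduction to finite depth

A *depth-$d$ code* is a service code defined only for request strings of length at most $d$. If its cost is at most $\gamma$, its blocks have length at most $\gamma+1$. There are thus finitely many such codes for each $d$, and each restricts to one of depth $d-1$.

If they existed for every $d$, König's lemma would give a service code of cost at most $\gamma$. We can therefore fix $d$ such that **no depth-$d$ code has cost at most $\gamma$**. Put

$$m=K+(\gamma+1)d,\qquad J=(\gamma+1)m .$$

### B. Step 2: A nearly optimal test

Fix $\delta'\in(0,\delta)$ and $b\in\{0,1\}$. Let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(1-\delta')$ and $\theta=z/\sqrt{2n}$.

The test $\mathsf T(b,n,\delta')$ pulls arms $0$ and $1$ exactly $n$ times each, and every other arm $\lceil\sqrt n\rceil$ times. It accepts if all rewards of arms $0$ and $1$ lie in $[0,1+1/n]$ and the empirical means satisfy

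$$\hat\mu_b-\hat\mu_{1-b}\ge\theta,\qquad \hat\mu_b-\hat\mu_a\ge\tfrac18\quad\text{for all }a\ge2 .$$

In the *coin instance* $\nu(b,\vartheta,\lambda)$, a reward of arm $a$ is a bit plus an independent *tag* with law $\lambda_a$ on $[0,1/n]$. The bit has mean $\frac12+\vartheta$ on arm $b$, mean $\frac12-\vartheta$ on arm $1-b$, and mean $\frac14$ on the other arms. Rewards lie in $[0,2]$, so they are $1$-subGaussian. For large $n$, the unique best arm is $b$ if $\vartheta=\theta$, and $1-b$ if $\vartheta=-1/n$.

**Lemma 1.** *As $n\to\infty$, uniformly over the instances named, the test accepts with probability*

*(a) $1-\delta'+o(1)$ on $\nu(b,\theta,\lambda)$;*

*(b) at most $\delta'+o(1)$ on any instance with $a^\star=1-b$;*

*(c) $o(1)$ on any instance with $a^\star\ge2$.*

*Proof.* In (a), the difference of the two bit averages has mean $2\theta$ and variance $(1+o(1))/(2n)$. The tags shift it by at most $1/n$. By the central limit theorem, the first inequality holds with probability $\Phi(z)+o(1)$. The other conditions hold with probability $1-o(1)$. Part (c) follows from Chebyshev's inequality.

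For (b), let $\beta_a$ be the mass that arm $a\in\{0,1\}$ puts outside $[0,1+1/n]$. If some $\beta_a>n^{-3/4}$, the test accepts with probability at most $e^{-n^{1/4}}$.

Otherwise, condition on all $2n$ rewards lying in the interval. A $1$-subGaussian law has fourth central moment at most $16$. By Hölder's inequality, the conditioning changes each mean by at most $2\beta_a^{3/4}/(1-\beta_a)=o(n^{-1/2})$.

Now $\hat\mu_b-\hat\mu_{1-b}$ is an average of $n$ bounded i.i.d. variables with mean at most $o(n^{-1/2})$ and variance $\rho\le(1+1/n)^2/2$. If $\rho\le n^{-1/2}$, Chebyshev's inequality shows that it reaches $\theta$ with probability $o(1)$. Otherwise the Berry–Esseen theorem, with error $O((n\rho)^{-1/2})$, bounds this probability by $1-\Phi(z)+o(1)$. ∎

We generate a coin instance from i.i.d. *coins* $B_t$ of mean $\frac12+\vartheta$. The bit in slot $t$ is $B_t$ if arm $b$ is pulled, and $1-B_t$ if arm $1-b$ is pulled. The seed, the channel noise, the tags and the bits of the other arms form the *side randomness*. It is independent of the coins, and its law does not depend on $\vartheta$.

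For a horizon $T=T(n)=2n+o(n)$, define

$$\mathcal H=\Big\{\sum_{t\le T}B_t\ge T\big(\tfrac12+\theta\big)\Big\},\qquad \epsilon(\delta')=\frac{3(\delta-\delta')}{1-e^{-2z^2}} .$$

Since $\delta<1/2$, we have $\epsilon(\delta')\to0$ as $\delta'\uparrow\delta$. When $\vartheta=\theta$, the probability of $\mathcal H$ tends to $1/2$, even after conditioning on any fixed number of coins.

**Lemma 2.** *The following holds for all large $n$, uniformly in $\lambda$, in $t\le T$ and in the scheme. Suppose a scheme errs with probability at most $\delta$ on every instance. Let $F$ be the event that it outputs $b$ by slot $t$. If $\Pr(F)\ge1-\delta$ on $\nu(b,\theta,\lambda)$, then $\Pr(\mathcal H\setminus F)\le\epsilon(\delta')$ on that instance.*

*Proof.* Let $\Pr_+$ and $\Pr_-$ be the laws of the side randomness and the first $T$ coins for $\vartheta=\theta$ and $\vartheta=-1/n$. Their likelihood ratio is an increasing function of the coin sum. This sum is asymptotically normal under both laws, with means $2z$ standard deviations apart. Their total variation distance therefore tends to $2\Phi(z)-1=1-2\delta'$.

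On $\mathcal H$, the log-likelihood ratio is at least $T\,\mathrm{kl}(\frac12+\theta,\frac12-\frac1n)=2z^2+o(1)$, where $\mathrm{kl}$ is the binary relative entropy. Correctness gives $\Pr_-(F)\le\delta$. Consequently,

$$1-2\delta'+o(1)\ge\Pr\nolimits_+(F\cup\mathcal H)-\Pr\nolimits_-(F\cup\mathcal H)\ge1-2\delta+\big(1-e^{-2z^2}-o(1)\big)\Pr\nolimits_+(\mathcal H\setminus F).$$

Rearranging proves the claim. ∎

### C. Step 3: The clean algorithm

A *leg* $(a,\ell)\in\mathcal K\times\{1,\dots,\gamma+1\}$ is the instruction to pull arm $a$ another $\ell$ times. An *itinerary* is a list of at most $m$ legs that begins with $(0,\gamma+1)$. Let $\mathcal U$ be the finite set of itineraries.

We use two tests and choose their parameters in the order given below. The subscript $i\in\{1,2\}$ marks the quantities of Step 2 for the $i$-th test. Call $n_i$ *large* if the following hold:

- Lemma 2 applies, $n_i\ge2$ and $\theta_i\le1/4$.
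- The probability in Lemma 1(a) is at least $1-(\delta+\delta_i)/2$. Those in (b) and (c) are at most $(\delta+\delta_i)/2$ and $\delta/4$.

**First test.** Choose $\delta_1<\delta$ with $|\mathcal U|\,\epsilon(\delta_1)\le1/10$. Let $V_a$ be the number of pulls of arm $a$ in $\mathsf T(0,n_1,\delta_1)$, and put $T_1=\sum_aV_a+J+\gamma$. Fix a large $n_1$ with $\Pr(\mathcal H_1)\ge2/5$.

For $u\in\mathcal U$, let $c_a(u)$ be $V_a$ plus the total length of the legs of $u$ on arm $a$. Put $N_u=\sum_ac_a(u)$, so that $N_u+\gamma\le T_1$.

**Tags.** Choose a finite field $\mathbb F$ in which distinct elements represent the legs and a stop symbol $\bot$. Take it so large that $KT_1$ uniform nonzero elements are distinct except with probability at most $\min\{1/10,(\delta-\delta_1)/2\}$.

The tag alphabet is $\Sigma=\mathcal K\times\mathbb F^{1+J}$. A tag $(a,p,q_1,\dots,q_J)$ has *name* $a$ and *point* $p$.

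**The walk.** After the pulls of the first test, the walk performs the leg $(0,\gamma+1)$. Suppose a leg ends with its arm $a$ pulled $V_a+j$ times in total. The walk interpolates the polynomial of degree less than $V_a+j$ through the pairs $(p,q_j)$ of these pulls, and evaluates it at $0$.

- If the value is $\bot$, the walk succeeds.
- If the value is a leg and fewer than $m$ legs have been performed, the walk performs that leg.
- Otherwise the walk fails.

Before each interpolation, the walk checks that every reward so far carries a tag that names the pulled arm and has a nonzero point not repeated on that arm. If this check fails, the walk fails.

A family $(S_a)_{a\in\mathcal K}$ of nonempty subsets of $\Sigma$ is *blocking* if the walk cannot succeed when, for every $a$, all tags from arm $a$ lie in $S_a$.

**Second test.** Let $w_{\min}$ be the least positive entry of $W$, and put $\kappa=(w_{\min}/(4|\Sigma|))^{T_1}$. Choose $\delta_2<\delta$ with

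$$2^{K|\Sigma|}\cdot3\epsilon(\delta_2)/\kappa\le1/10. \tag{3}$$

Put $T_2=T_1+2n_2+K\lceil\sqrt{n_2}\rceil$. Fix a large $n_2\ge n_1$ such that $\mathcal H_2$ has probability at least $1/3$ given any values of the first $T_1$ coins.

Finally, identify $\Sigma$ with a set of distinct numbers in $[0,1/n_2]$. The tag can then be read from a reward. No earlier choice depends on this identification, because Lemmas 1 and 2 are uniform in $\lambda$.

**The algorithm.** It has three stages.

1. Run $\mathsf T(0,n_1,\delta_1)$ and the walk. Output $0$ if the test accepts and the walk succeeds.
2. Otherwise run $\mathsf T(1,n_2,\delta_2)$ on fresh pulls. Output $1$ if it accepts.
3. Otherwise run successive elimination on fresh pulls at level $\eta=\frac12\min_i(\delta-\delta_i)$.

Stage 1 cannot give a wrong answer if $a^\star=0$, and stage 2 cannot if $a^\star=1$. By Lemma 1, these stages together err with probability at most $\delta-\eta$ on every instance. Stage 3 meets a finite budget at level $\eta$ [4], [1, App. C]. Hence

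$$N(\nu)=\min\big\{t:\Pr\nolimits_\nu(\hat a=a^\star,\ \tau\le t)\ge1-\delta\big\}$$

is finite, and the algorithm meets $N$. We need bounds on $N$ for two kinds of instances.

*Itinerary instances.* Fix $u\in\mathcal U$. If a leg of $u$ other than the last ends with arm $a$ at count $V_a+j$, let the secret $\sigma_{a,j}(u)$ be the next leg. Let all other secrets $\sigma_{a,j}(u)$, $1\le j\le J$, be $\bot$.

Take any polynomials $P_{a,j}$ of degree less than $V_a+j$ with $P_{a,j}(0)=\sigma_{a,j}(u)$. Let $\lambda_a$ be the law of $(a,p,P_{a,1}(p),\dots,P_{a,J}(p))$ for a uniform $p\ne0$. On $\nu(0,\theta_1,\lambda)$, the walk follows $u$ and succeeds unless a point repeats. Thus $N\le N_u$ on this instance.

*Decoys.* Given a blocking family, let $\lambda_a$ be uniform on $S_a$. On $\nu(1,\theta_2,\lambda)$, the walk never succeeds. Thus $N\le T_2-\gamma$ on this instance.

### D. Step 4: Fixing the randomness

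Suppose, for a contradiction, that a scheme meets $N+\gamma$.

On a decoy, let $E$ be the event that the scheme outputs $0$ by slot $T_1$. This event depends only on the side randomness and the first $T_1$ coins, and it excludes the output $1$. Lemma 2 therefore gives

$$\tfrac13\Pr(E)\le\Pr(E\cap\mathcal H_2)\le\epsilon(\delta_2).$$

Call a seed *unsafe* if $\Pr(E\mid\omega)>0$ on some decoy. Given $\omega$, every possible sequence of outputs and rewards over at most $T_1$ slots of a decoy has probability at least $\kappa$. Hence $\Pr(E\mid\omega)$ is either $0$ or at least $\kappa$. There are at most $2^{K|\Sigma|}$ decoys, so by (3) the seed is unsafe with probability at most $1/10$.

Next, we place one run of the scheme for each $u\in\mathcal U$ on a common probability space. All runs share the seed, the coins, the bits of the other arms and the channel noise. Here $Y_t$ is a function of $X_t$ and an independent noise variable, always with $W(Y_t\mid X_t)>0$. The runs also share the following independent variables:

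- a uniform nonzero point $p_{a,i}$ for the $i$-th pull of arm $a$, for $1\le i\le T_1$;
- uniform elements $q_{a,j,i}\in\mathbb F$, for $1\le i<V_a+j$.

If the points are distinct, run $u$ uses the polynomials determined by

$$P_{a,j}(0)=\sigma_{a,j}(u),\qquad P_{a,j}(p_{a,i})=q_{a,j,i}\quad(1\le i<V_a+j). \tag{4}$$

Otherwise it uses independent uniform polynomials with the prescribed degree bounds and constant terms. In both cases the polynomials have this same uniform law given the points, so they are independent of the points. Given the polynomials, the first $T_1$ slots of run $u$ thus have the law of a run on an itinerary instance.

Apply Lemma 2 with $t=N_u+\gamma$ and average over the polynomials. The probability that $\mathcal H_1$ holds but some run $u$ fails to output $0$ by slot $N_u+\gamma$ is at most $|\mathcal U|\,\epsilon(\delta_1)\le1/10$.

Since $\Pr(\mathcal H_1)\ge2/5>3/10$, there is an outcome in which the seed is safe, the points are distinct, and every run $u$ outputs $0$ by slot $N_u+\gamma$. **Fix this outcome.** All runs are now deterministic. Write $\pi_a(t)$ for the number of pulls of arm $a$ through slot $t$ in the run under consideration.

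A *shadow* of a run, or of an initial part of it, is any output string that $W$ can produce from its inputs. Feeding a shadow and the fixed seed to the agent gives a second sequence of arms. A *mismatch* is a slot where this sequence differs from the true one. Any shadow of an initial part extends to a shadow of the whole run.

**Lemma 3.** *For every shadow of the whole run $u$ and every arm $a$, there are at least $c_a(u)$ slots in which both arm sequences pull $a$. Consequently, every shadow has at most $\gamma$ mismatches, the run pulls each arm $a$ at least $c_a(u)$ times, and throughout the run*

$$\sum_a\big(\pi_a(t)-c_a(u)\big)^+\le\gamma. \tag{5}$$

*Proof.* Let $S_a$ consist of the tags received in the slots where the shadow pulls $a$, together with one tag whose point is $0$.

From $S_a$, a successful walk can use only tags with name $a$ and a nonzero point. These come from slots in which both sequences pull $a$, and they lie on the polynomials (4). A successful walk would therefore follow $u$, and would need $c_a(u)$ distinct such tags for every $a$. If the first claim fails, the family $(S_a)$ is blocking.

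On the decoy of this family, with the fixed seed, the shadow outputs together with the rewards of run $u$ have positive probability. Indeed, each tag belongs to the set of the arm that the shadow pulls, and both bit values are possible on every arm. The learner then sees exactly what it saw in run $u$, so it sends the same inputs and outputs $0$ by slot $T_1$. This contradicts the safety of the seed.

The remaining claims follow because the run lasts at most $\sum_ac_a(u)+\gamma$ slots. ∎

### E. Step 5: Extracting a service code

Let $b$ be the arm of the last leg of $u$, and let $t(u)$ be the slot in which run $u$ makes its $c_b(u)$-th pull of $b$. This slot exists by Lemma 3.

Appending a leg to $u$ changes only the secret $\sigma_{b,j}$ with $V_b+j=c_b(u)$. By (4), this changes no reward before that pull. Hence the two runs have the same inputs, outputs and arms through slot $t(u)$.

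Call $u$ *settled* if all the *excesses*

$$e_a(u)=\pi_a(t(u))-c_a(u)$$

are nonnegative. By (5), they then sum to at most $\gamma$.

The itinerary $u^0=((0,\gamma+1),(1,\gamma+1),\dots,(K-1,\gamma+1))$ is settled. Indeed, by (5), no arm has excess $\gamma+1$ at any of its prefixes. So $t(\cdot)$ increases along these prefixes, and every leg is complete by slot $t(u^0)$.

For a settled $u$ with fewer than $m$ legs, let $u*a$ be $u$ followed by the leg $(a,e_a(u)+1)$. Then $c_a(u*a)=\pi_a(t(u))+1$. Thus $t(u*a)$ is the first slot after $t(u)$ in which run $u*a$ pulls $a$. It follows that $u*a$ is settled and that the excesses obey the recursion (2). For a request string $v$, define $u*v$ by iteration.

Start with $u=u^0$ and any shadow $y$ of its first $t(u)$ slots. Suppose that, for some $v$ of length at most $d$, the string $y$ extends to a shadow of the first $t(u*v)$ slots of run $u*v$ with an additional mismatch. Replace $u$ by $u*v$ and $y$ by this extension, and repeat.

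By Lemma 3, at most $\gamma$ replacements occur. All itineraries considered have at most $K+(\gamma+1)d=m$ legs. We end with a pair $(u,y)$ for which no such extension has an additional mismatch.

For each request string $va$ of length at most $d$, take as its block the inputs and arms of run $u*va$ in slots $t(u*v)+1,\dots,t(u*va)$. Arm $a$ occurs only in the last position. The surpluses start from zero and obey the same recursion as the excesses, so they never exceed the excesses. The cost is therefore at most $\gamma$.

It remains to check (Z). Suppose $x_{1:t}(v)$ and $x_{1:t}(v')$ are confusable. Append to $y$ an output string of length $t$ that both can produce. The result extends to a shadow of run $u*v$ and to a shadow of run $u*v'$. By the choice of $(u,y)$, neither has a mismatch in slot $t(u)+t$. The agent's response in that slot thus equals both $\tilde a_t(v)$ and $\tilde a_t(v')$.

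We have obtained a depth-$d$ code of cost at most $\gamma$, contradicting Step 1. No scheme meets $N+\gamma$, so $\Gamma_\delta(W)>\gamma$. Since $\gamma<\Gamma(G)$ was arbitrary, $\Gamma_\delta(W)\ge\Gamma(G)$. Theorem 1 gives the reverse inequality. ∎
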